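# Proximal Causal Inference for Hazard Ratios and Counterfactual Survival Curves from a Single Proxy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal methods for a right-censored outcome correct for unmeasured confounding with two proxies, one for the treatment and one for the outcome. We show that under a structural Cox model the outcome proxy is unnecessary. The confounder may be categorical, with an arbitrary baseline hazard in each class, or a bounded frailty of any unknown finite dimension. If treatment multiplies the conditional hazard by a constant during an initial window, however short, then one relevant proxy with an unknown error mechanism identifies this hazard ratio. The result has no exceptional laws. Under a nondegeneracy condition, the marginal counterfactual survival curves are also identified over the whole follow-up, with no restriction on the effect after the window. For a categorical confounder with an unknown number of classes, we construct an estimator of the hazard ratio that is root-$n$ consistent even when the latent classes are not identified. We also give confidence sets and a functional central limit theorem for the curves. The proofs rest on a maximum principle for complex analytic sets.

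## 1 Introduction

Treatment effects on an event time are usually reported as a hazard ratio or as a pair of survival curves. In an observational study, an unmeasured prognostic factor distorts both summaries through confounding. It distorts the hazard ratio a second time, because frail subjects leave the two risk sets at different rates (Hernán, 2010).

One remedy is an instrumental variable. Instrumental methods for Cox models target a hazard ratio among the treated (Martinussen et al., 2019) or a marginal hazard ratio (Wang et al., 2023). They need an instrument that is itself unconfounded, together with a homogeneity condition. In econometrics, the hazard ratio given a frailty is classically identified by assuming that the frailty is independent of the regressors (Elbers and Ridder, 1982; Heckman and Singer, 1984), which rules out confounding.

Proximal causal inference instead uses variables that are associated with the confounder (Miao et al., 2018; Cui et al., 2024). Ying, Cui and Tchetgen Tchetgen (2022) identified counterfactual survival curves from a treatment confounding proxy $Z$, an outcome confounding proxy $W$, and bridge functions linking them. Later work covers dependent censoring (Ying, 2024), additive hazards regression (Li et al., 2024) and flexible learning (Gao et al., 2026; Brahma et al., 2026). All of these methods need both proxies. The second is often hard to justify, since it must be independent of both the treatment and the first proxy given the confounder.

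Less is known with one proxy. It permits a test of the causal null (Miao et al., 2018), but it only partially identifies the latent outcome distributions (Henry et al., 2014). Point identification has been obtained from:

- a known error mechanism (Kuroki and Pearl, 2014; Vollmer et al., 2026);
- a proxy for the untreated potential outcome itself (Park et al., 2024);
- a deterministic outcome (Xu and Gretton, 2025);
- a linear non-Gaussian system (Kivva et al., 2023).

Orihara et al. (2023) fit a Cox model with latent clusters, jointly with a likelihood for the treatment.

In this paper we show that the Cox model can take the place of $W$. We keep the conditions that Ying, Cui and Tchetgen Tchetgen impose on $Z$, strengthen completeness to a quantitative form, and leave the treatment and proxy mechanisms unmodelled. The hazard ratio *given the unmeasured confounder* is then identified at every law in the model (Theorem 1). This parameter is free of both distortions above. The counterfactual survival curves are identified under a nondegeneracy condition (Theorem 2). For categorical confounders, the hazard ratio is always estimable at the parametric rate (Theorem 3), and so are the curves in nondegenerate cases (Theorem 4). To our knowledge these results are new even for a binary confounder and a binary proxy.

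The argument is related to identification at infinity in duration models, but it uses no long follow-up. Two explanations of the same data on a short window generate a complex analytic set. Different hazard ratios would prevent that set from growing in the directions in which every such set must grow.

Section 2 states the assumptions and Section 3 the identification results. Section 4 treats estimation, Section 5 gives counterexamples that delimit the results, and Section 6 concludes. Proofs are in the Appendix.

## 2 Preliminaries

Let $A\in\{0,1\}$ be the treatment, $T(a)$ the potential event times, $T=T(A)$, and $C\le\tau$ the censoring time. We observe $n$ i.i.d. copies of $(\min(T,C),\mathbb 1(T\le C),A,Z)$. Measured confounders $X$ are suppressed. The identification results apply within each stratum of $X$, and every object below may depend on $X$.

The unmeasured confounder $U$ is a bounded random vector in $\mathbb R^d$, with $d$ unknown. Write $S_a(t\mid U)=\mathbb P(T(a)>t\mid U)$ and
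$$\psi(t)=\mathbb P(T(1)>t)-\mathbb P(T(0)>t).$$

**Assumption 1 (Proximal Independence and Positivity).** For $a=0,1$, $(Z,A)\perp T(a)\mid U$. Moreover $0<\mathbb P(A=1\mid U)<1$ almost surely.

Thus $Z$ may cause $A$, or be associated with it in any way. It may be an instrument, valid or confounded by $U$.

**Assumption 2 (Structural Cox Model on a Window).** For a given $\tau_0\in(0,\tau]$, we have $\mathbb P(T\le\tau_0)>0$ and
$$S_a(t\mid U)=\exp\{-\theta^a\,U^\top\Lambda(t)\},\qquad 0\le t\le\tau_0, \tag{1}$$
where $\theta>0$ and $\Lambda:[0,\tau_0]\to\mathbb R^d$ is an unknown continuous function with $\Lambda(0)=0$.

A categorical confounder is coded as a vector of class indicators. Then (1) is the stratified Cox model with hidden strata and unrestricted baseline hazards. The case $d=1$ is the mixed proportional hazards model with a confounded treatment. General $d$ allows several continuous frailties, each with its own time-varying effect. After $\tau_0$, the curves $S_a(t\mid U)$ are arbitrary.

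**Assumption 3 (Proximal Relevance).** For $a=0,1$:

1. If $g$ is bounded and $\mathbb E[g(U)\mid Z,A=a]=0$ almost surely, then $g(U)=0$ almost surely.
2. There are $c,\nu>0$ such that, for all $x\in\mathbb C^d$,
$$\big\|\mathbb E(e^{x^\top U}\mid Z,A=a)\big\|_\infty\ \ge\ c\,(1+|x|)^{-\nu}\,\mathbb E\big(|e^{x^\top U}|\ \big|\ A=a\big).$$

Here $\|\cdot\|_\infty$ is the essential supremum over $Z$. Part 1 is the usual completeness condition. Part 2 says that conditioning on $Z$ damps exponentials at most polynomially. It resembles the condition of Hörmander (1967) for generators of rings of entire functions. Both parts hold in the standard examples.

**Proposition 1.** *Under positivity, Assumption 3 holds in each of the following cases.*

1. *$U$ takes finitely many values and Assumption 3(1) holds.*
2. *Within each arm, $U=g(U^*)$ and $Z=U^*+e$, where $U^*$ is a bounded vector, $g$ is smooth, $e\perp U^*$, and $|\mathbb E e^{i\omega^\top e}|\ge c(1+|\omega|)^{-\nu}$ for some $c,\nu>0$. Laplace and gamma errors are examples.*
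3. *The same representation holds with $g$ affine and $e$ nondegenerate Gaussian.*

The analyst need not know $g$, the error law, or which case applies.

**Assumption 4 (Independent Censoring).** $T\perp C\mid A,Z$, and $\mathbb P(C=\tau\mid A,Z)>0$ almost surely.

Under Assumptions 1 and 4, the observed law determines
$$R_a(t\mid Z):=\mathbb P(T>t\mid Z,A=a)=\mathbb E[S_a(t\mid U)\mid Z,A=a],\qquad t\le\tau. \tag{2}$$
We call a quantity *identified* at a law if every law that satisfies the assumptions and has the same observed distribution gives it the same value. Competing laws may have any dimension $d$.

## 3 Proximal Identification

**Theorem 1.** *Under Assumptions 1, 2, 3(2) and 4, the hazard ratio $\theta$ is identified at every law.*

In particular, the sign of $\psi(t)$ on the window is identified.

The idea is easiest to see for a categorical confounder. Let $S(t)$ and $S'(t)$ be the vectors of untreated class-specific survival curves in two competing explanations. Relevance makes $S$ and $S'$ linear images of each other, and likewise the componentwise powers $S^\theta$ and $S'^{\theta'}$. These relations define a complex analytic set in the logarithms of $(S,S')$. On that set,
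$$|S|\asymp|S'|,\qquad |S|^\theta\asymp|S'|^{\theta'}.$$
If $\theta\ne\theta'$, the real parts of all the logarithms are bounded above. A Liouville-type lemma then forces the set to be discrete, although it contains a curve.

The window need not start at zero, so the theorem also separates a waning effect from the depletion of susceptible subjects.

**Corollary 1.** *Suppose $U$ is categorical, Assumptions 1, 3(1) and 4 hold, and the curves $S_a(\cdot\mid u)$ are positive and continuous on $[0,\tau]$. Suppose the hazard ratio given $U$ is a step function $\theta(t)$, common to all classes, with finitely many unknown jumps. Then $\theta(t)$ is identified at almost every $t\le\tau$ with respect to the law of $T$.*

We next turn to the survival curves. Call a continuous curve $\Lambda$ in $\mathbb R^d$ *free* if there is a $t_0$ with the following property: every function that is analytic near $\Lambda(t_0)$, and vanishes at $\Lambda(t)$ for all $t$ near $t_0$, is identically zero near $\Lambda(t_0)$.

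For $d=1$, every nonconstant curve is free. For $d\ge2$, the Weibull curve $(t^{\alpha_1},\dots,t^{\alpha_d})$ is free when the shapes are linearly independent over $\mathbb Q$. Indeed, at $t_0=0$, distinct monomials have distinct orders in $t$. Freeness depends only on an arbitrarily short piece of the curve. For $d\ge 2$, it fails if the curve is analytic on the whole closed window.

**Theorem 2.** *Under Assumptions 1–4, suppose that $\Lambda$ is free and $\theta$ is irrational. Then $\mathbb P(T(a)>t)$ is identified for $a=0,1$ and all $t\le\tau$. The same holds for every $\theta$ within the submodel in which $U$ has a Lebesgue density.*

The competing laws are not assumed to have free baselines. Irrationality excludes only countably many values of $\theta$, and Section 5 shows that it cannot simply be dropped. The proof recovers the joint law of $(Z,A,U)$, up to a linear map of $U$. No bridge function is required to exist.

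## 4 Proximal Estimation and Inference

In this section $Z$ has $m$ levels, and $U$ has an unknown number $k\le m$ of classes. Each cell $(z,a)$ has probability $p_a(z)>0$, and $R_a(\tau\mid z)>0$.

Let $G_a$ be the $m\times k$ matrix with entries $\mathbb P(U=u\mid Z=z,A=a)$. By Assumption 3 it has rank $k$. Let $R=(R_0,R_1)$ collect the curves (2), and let $S(t)=(S_0(t\mid u))_{u\le k}$. On the window,
$$R_0(t)=G_0S(t),\qquad R_1(t)=G_1S(t)^\theta,$$
where powers act componentwise. Let $\hat R$ be the Kaplan–Meier curves in the $2m$ cells, and $\hat p_a$ the cell frequencies.

### 4.1 Estimators

Fix $J>2$. Let $\mathcal B_l$ be the compact set of triples $\beta=(\vartheta,H_0,H_1)$ such that $\vartheta\in[J^{-1},J]$ and each $H_a$ is an $m\times l$ row-stochastic matrix with smallest singular value at least $J^{-1}$. Put $\mathcal B=\bigcup_{l\le m}\mathcal B_l$. We take $J$ large enough that $(\theta,G_0,G_1)$ satisfies these bounds strictly and $\min_uS_u(\tau_0)>J^{-1}$.

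Write $H^+=(H^\top H)^{-1}H^\top$, and define
$$s=\max(H_0^+R_0,\ J^{-1}),\qquad D(\beta,R)=\big(R_0-H_0s,\ \ R_1-H_1s^\vartheta\big),$$
with the maximum taken componentwise. Let $\|\cdot\|$ be the $L^2[0,\tau_0]$ norm. The estimator $\hat\beta=(\hat\theta,\hat H_0,\hat H_1)$ minimizes
$$\|D(\beta,\hat R)\|+l\,n^{-1/4}$$
over $l\le m$ and $\beta\in\mathcal B_l$.

With $\hat\pi=\hat H_0^\top\hat p_0+\hat H_1^\top\hat p_1$, the counterfactual curves are estimated by
$$\hat{\mathbb P}(T(a)>t)=\hat\pi^\top\hat H_a^+\hat R_a(t),\qquad t\le\tau. \tag{3}$$
This is a proximal inverse probability-weighted estimator. Its treatment confounding bridge function, $\hat q(z,a)=(\hat\pi^\top\hat H_a^+)_z/\hat p_a(z)$, is obtained without an outcome proxy. Let $\hat\psi$ be the difference of the two estimated curves.

For interval estimation, let $\hat c$ be consistent for the $1-\alpha$ quantile of the limit law of $\sqrt n\sup_{t\le\tau_0}|\hat R-R|$. The multiplier method of Lin et al. (1993) can be used. Let $\mathcal C_n$ be the set of $\vartheta$ such that $D(\beta,\tilde R)=0$ for some $\beta=(\vartheta,H_0,H_1)\in\mathcal B$ and some $[0,1]$-valued $\tilde R$ with $\sup_{t\le\tau_0}|\tilde R-\hat R|\le\hat c/\sqrt n$.

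### 4.2 Theorems and Inferences

The matrices $G_a$ need not be identified, and the derivative of $D$ may be singular. Both happen under the causal null when $k\ge2$. In mixture models such singularities often slow estimation. Here they never affect the rate for the hazard ratio. All limits below are taken under a fixed law.

**Theorem 3.** *Under Assumptions 1–4 and the conditions of this section, there is $K<\infty$ such that*
$$|\vartheta-\theta|\le K\,\|D(\beta,R)\|\qquad\text{for all }\beta\in\mathcal B. \tag{4}$$
*Consequently, $\hat\theta-\theta=O_p(n^{-1/2})$, $\liminf_n\mathbb P(\theta\in\mathcal C_n)\ge1-\alpha$, and $\operatorname{diam}\mathcal C_n=O_p(n^{-1/2})$.*

**Theorem 4.** *Suppose in addition that $k\ge2$, the entries of $G_0,G_1$ are positive, and the curve $(\Lambda_2-\Lambda_1,\dots,\Lambda_k-\Lambda_1)$ is free. Then, for every $\theta$,*
$$\sup_{t\le\tau}|\hat\psi(t)-\psi(t)|=O_p(n^{-1/2}).$$
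*If $\theta\ne1$, then $\sqrt n(\hat\theta-\theta,\ \hat\psi-\psi)$ converges weakly in $\mathbb R\times\ell^\infty[0,\tau]$ to a mean-zero Gaussian process.*

For a binary confounder, the freeness condition says only that the two classes differ in survival somewhere in the window.

The model is also testable. If $\min_{\mathcal B}\|D(\beta,R)\|>0$, then $\mathcal C_n$ is empty with probability tending to one. Under the model, it is empty with asymptotic probability at most $\alpha$.

## 5 Counterexamples

In each example, $\tau_0=\tau$ and censoring is independent of all other variables.

**Relevance cannot be dropped.** Let $A$ be a fair coin, $T$ an independent unit exponential, and $Z$ pure noise. This is model (1) with $\theta=1$. For $\theta'$ near 1, the implicit function theorem gives decreasing curves $s_1,s_2$ on $[0,\tau]$, starting at 1, with
$$\tfrac34s_1+\tfrac14s_2=e^{-t}=\tfrac14s_1^{\theta'}+\tfrac34s_2^{\theta'}.$$
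So a binary confounder with hazard ratio $\theta'$ explains the same data.

**Boundedness cannot be dropped.** Let $U$ be scalar, with a positive density on $(0,\infty)$ in each arm. For any $\theta'>0$, the frailty $U'=(\theta/\theta')^AU$ with hazard ratio $\theta'$ gives the same observed law. Positivity and completeness are preserved.

**The hazard ratio cannot vary freely in time.** Take two classes, invertible $G_0,G_1$ with positive entries, and $\theta=1$. For small $\varepsilon>0$, put
$$N=\begin{pmatrix}1+\varepsilon&-\varepsilon\\2\varepsilon&1-2\varepsilon\end{pmatrix}.$$
Let $S$ solve $\dot S_u=-\lambda_uS_u$ with $S(0)=(1,1)$, where $\lambda_1=\varepsilon S_2/(NS)_1$ and $\lambda_2=2\varepsilon S_1/(NS)_2$. Then $R_1=(G_1N^{-1})(NS)$, and $G_1N^{-1}$ is row-stochastic. Differentiation shows that $(NS)_u$ has hazard $\lambda_u(1+\lambda_1-\lambda_2)$ for both $u$. Hence the null is indistinguishable from a smooth hazard ratio that starts at $1-\varepsilon$.

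**The curves may be unidentified at a rational hazard ratio.** Let $U\in\{2,3,4\}$, $\Lambda(t)=t$ and $\theta=2$, with $G_0,G_1$ invertible and positive. Then $S=(e^{-2t},e^{-3t},e^{-4t})$. Form $S'$ by replacing the first component with $(1-\varepsilon)e^{-2t}+\varepsilon e^{-4t}$.

We have $S'=MS$ and $S'^2=NS^2$ for row-stochastic matrices $M,N$ near the identity. So the three-class law with matrices $G_0M^{-1}$ and $G_1N^{-1}$ satisfies all assumptions and fits the same data. It has the same hazard ratio, as Theorem 1 requires. However, it lowers $\mathbb P(T(1)>t)$ by
$$\mathbb P'(\text{class }1,\ A=0)\ \varepsilon(1-\varepsilon)\,(e^{-2t}-e^{-4t})^2.$$

## 6 Discussion

Proportional hazards on a short window can replace the outcome confounding proxy. A period with no treatment effect would be a negative control outcome. Our results show that the effect in that period may instead be an unknown constant hazard ratio. The price, relative to two-proxy methods, is the structural model (1).

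Several questions remain open. For a continuous frailty we prove identification only. That proof uses the common bounded support of $U$ in the two arms, and the second counterexample suggests that estimation will be slow. We have not studied efficiency or finite-sample performance. We also do not know whether Theorem 1 survives when censoring depends on $U$.

## A Auxiliary Results

We use the following classical facts. Throughout, $K$ denotes a finite constant that may change from line to line.

**(F1)** The common zero set of any family of entire functions on $\mathbb C^n$ is a closed analytic set. A non-isolated point of an analytic set lies on an irreducible component of positive dimension. A holomorphic function whose modulus attains its maximum on an irreducible analytic set is constant on it. Compact analytic sets are finite. (Chirka, 1989, Chapter 1.)

**(F2)** Suppose the projection $\mathbb C^{d+d'}\to\mathbb C^d$ is injective on an analytic set $V$. Each $p\in V$ has a neighbourhood in $V$ whose image is, near the image of $p$, an analytic set of dimension $\dim_pV$. If $V$ has pure dimension $d$, it is the graph of a holomorphic map on an open subset of $\mathbb C^d$. (Chirka, 1989, §3.)

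**(F3)** A continuous function on $\mathbb C$ that is holomorphic off its zero set is entire. (Radó's theorem; Rudin, 1987, Chapter 12.)

**(F4)** An entire quotient of two entire functions of exponential type has exponential type. An entire function $f$ with $\operatorname{Re}f(\zeta)\le K(1+|\zeta|)$ is affine. (Levin, 1996.)

**(F5)** If $p$ lies in the closure of a semianalytic set $E$, there is a real-analytic arc $\gamma$, defined near $0$, with $\gamma(0)=p$ and $\gamma(r)\in E$ for small $r>0$. (Curve selection lemma; Łojasiewicz, 1965.)

The next lemma is a form of the maximum principle.

**Lemma 1.** *Let $V\subset\mathbb C^n$ be a closed analytic set with a non-isolated point. Then there are $\varepsilon>0$ and points $w\in V$ of arbitrarily large norm with $\max_j\operatorname{Re}w_j\ge\varepsilon|w|$.*

*Proof.* The conclusion is unaffected by translation. By (F1), we may assume that $V$ is irreducible, has positive dimension, and contains $0$. Use the maximum norm. For $r>0$, put
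$$f(w)=\prod_{j=1}^n\frac{2}{2-w_j/r}.$$

The maximum of $|f|$ over $V\cap\{|w|\le r\}$ is at least $f(0)=1$, and it is attained at a point with $|w|=r$. Indeed, if it is attained in the interior, then $f$ is constant on an irreducible component of $V\cap\{|w|<r\}$. That component is not compact, so it has a limit point on the boundary.

Hence some $w\in V$ with $|w|=r$ satisfies $\prod_j|2-w_j/r|\le2^n$. Suppose that $\operatorname{Re}w_j\le\varepsilon r$ for all $j$. Then every factor is at least $2-\varepsilon$, and a factor with $|w_j|=r$ is at least $\sqrt{5-4\varepsilon}$. This is impossible once $\varepsilon$ is so small that $(2-\varepsilon)^{n-1}\sqrt{5-4\varepsilon}>2^n$. ∎

## B Proofs

### B.1 Proof of Proposition 1

In case 1, the map $g\mapsto\mathbb E[g(U)\mid Z,A=a]$ is injective on a finite-dimensional space. It is therefore bounded below, which gives Assumption 3(2).

In cases 2 and 3, all expectations are conditional on $A=a$. Let $\phi$ be the characteristic function of $e$. If $\mathbb E[b(U)\mid Z]=0$, then $\phi(\omega)\,\mathbb E[b(U)e^{i\omega^\top U^*}]=0$ for all $\omega$. Since $\phi$ has no zeros, $b(U)=0$. This is Assumption 3(1).

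In case 2, let $\chi$ be smooth, compactly supported, and equal to one on the support of $U^*$. Write
$$\chi(u)\exp\{-i(\operatorname{Im}x)^\top g(u)\}=\int b_x(\omega)e^{i\omega^\top u}\,d\omega.$$
Each derivative of the left side is bounded by a polynomial in $|x|$. Hence so is $\int|b_x(\omega)|(1+|\omega|)^\nu d\omega$. The function $q_x(z)=\int b_x(\omega)e^{i\omega^\top z}\phi(\omega)^{-1}d\omega$ therefore has a supremum bounded by a polynomial in $|x|$. It satisfies $\mathbb E[q_x(Z)\mid U^*]=\exp\{-i(\operatorname{Im}x)^\top U\}$. Thus
$$\mathbb E|e^{x^\top U}|=\mathbb E[q_x(Z)e^{x^\top U}]\le\sup|q_x|\cdot\|\mathbb E(e^{x^\top U}\mid Z)\|_\infty.$$

In case 3, let $\Sigma$ be the covariance of $e$. Let $u$ be an exposed point of the convex hull of the support of $U^*$, with exposing direction $v$. The law of $U^*$ given $Z=r\Sigma v$ converges to the point mass at $u$ as $r\to\infty$. The conditional expectation is continuous in $z$, and $Z$ has a positive density. Therefore $\|\mathbb E(e^{x^\top U}\mid Z)\|_\infty\ge|e^{x^\top g(u)}|$. A compact convex set is the closed convex hull of its exposed points, and $g$ is affine. Taking the supremum over $u$ gives $\|\mathbb E(e^{x^\top U}\mid Z)\|_\infty\ge\|e^{x^\top U}\|_\infty$. ∎

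### B.2 Proof of Theorem 1 and Corollary 1

Consider two laws with the same observed distribution, and mark the second with primes. Let $\mathcal U$ and $\mathcal U'$ be the supports of $U$ and $U'$. We may assume that they span $\mathbb R^d$ and $\mathbb R^{d'}$, after projecting $\Lambda$ and $\Lambda'$ onto their spans. This preserves the assumptions, and also freeness.

Define
$$V=\Big\{(x,y)\in\mathbb C^{d+d'}:\ \mathbb E\big(e^{\theta^ax^\top U}\mid Z,A=a\big)=\mathbb E'\big(e^{\theta'^ay^\top U'}\mid Z,A=a\big)\text{ a.s., for }a=0,1\Big\}. \tag{5}$$
Integrating over Borel sets of values of $Z$ exhibits $V$ as the common zero set of a family of entire functions. So $V$ is a closed analytic set. By (1) and (2), it contains the curve $(-\Lambda(t),-\Lambda'(t))$. This curve is continuous, and it is nonconstant because $\mathbb P(T\le\tau_0)>0$. Hence $V$ has a non-isolated point.

Let $\sigma(\xi)=\max_{u\in\mathcal U}\xi^\top u$, and define $\sigma'$ likewise. Cover $\mathcal U$ by finitely many small balls centred in $\mathcal U$. By positivity, each has positive probability in each arm. Consequently,
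$$\log\mathbb E(e^{\xi^\top U}\mid A=a)\ge\sigma(\xi)-o(|\xi|)\qquad\text{as }|\xi|\to\infty, \tag{6}$$
and the same holds for the second law.

Suppose $\theta'>\theta$. For $(x,y)\in V$, write $\xi=\operatorname{Re}x$, $\eta=\operatorname{Re}y$ and $r=|x|+|y|$. Assumption 3(2) for the first law in arm 0 gives
$$c(1+|x|)^{-\nu}\,\mathbb E(e^{\xi^\top U}\mid A=0)\le\|\mathbb E'(e^{y^\top U'}\mid Z,A=0)\|_\infty\le e^{\sigma'(\eta)}.$$
Together with (6), this yields
$$\sigma(\xi)\le\sigma'(\eta)+o(r)$$
uniformly on $V$ as $r\to\infty$. The same argument for the second law in arm 1, at the point $\theta'y$, yields
$$\theta'\sigma'(\eta)\le\theta\,\sigma(\xi)+o(r).$$
Combining the two bounds gives $(\theta'-\theta)\sigma'(\eta)\le o(r)$. Hence $\sigma'(\eta)\le o(r)$ and $\sigma(\xi)\le o(r)$.

Choose bases $u_1,\dots,u_d\in\mathcal U$ and $u'_1,\dots,u'_{d'}\in\mathcal U'$. In the coordinates $w=(u_i^\top x,\ u_j'^\top y)_{i,j}$, we have shown that $\max_j\operatorname{Re}w_j\le o(|w|)$ on $V$. This contradicts Lemma 1. By symmetry, $\theta'=\theta$. ∎

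We note for later use that the proof does not need $U^\top\Lambda(t)$ or $U'^\top\Lambda'(t)$ to be monotone.

For Corollary 1, take two competing step functions. Consider an interval $[t_0,t_1]$ on whose interior both are constant, and in which $T$ falls with positive probability. Conditioning on $T>t_0$ reweights the law of $(Z,A,U)$ by a positive function of $(A,U)$. This preserves positivity and completeness, so Proposition 1(1) applies among the survivors. Their residual survival satisfies (1) and (2). Theorem 1 shows that the two constants agree. ∎

### B.3 Proof of Theorem 2

Keep the notation of B.2, now with $\theta'=\theta$. The first law has a free baseline.

**Step 1: $V$ contains a holomorphic graph.** Suppose $(x,y)$ and $(x,\tilde y)$ lie in $V$, and put $\delta=y-\tilde y$. Completeness for the second law gives
$$e^{\delta^\top U'}=e^{\theta\delta^\top U'}=1\quad\text{almost surely.}$$
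If $\theta$ is irrational, this forces $\delta^\top U'=0$, and hence $\delta=0$. If $U'$ has a density, $e^{\delta^\top U'}=1$ alone forces $\delta=0$. So the projection $(x,y)\mapsto x$ is injective on $V$.

Let $t_0$ be as in the definition of freeness, and put $(x_0,y_0)=(-\Lambda(t_0),-\Lambda'(t_0))$. By (F2), a neighbourhood of this point in $V$ projects onto an analytic set near $x_0$. That set contains $-\Lambda(t)$ for all $t$ near $t_0$. By freeness it is a full neighbourhood of $x_0$.

Hence some irreducible component $V_0$ through $(x_0,y_0)$ has dimension $d$. By (F2), $V_0$ is the graph of a holomorphic map $\varphi:\Omega\to\mathbb C^{d'}$ on an open set $\Omega\ni x_0$. Since $V_0$ is closed, $|\varphi(x)|\to\infty$ as $x$ approaches any finite boundary point of $\Omega$.

**Step 2: a growth bound.** Take small balls $B_j$ around a basis chosen from $\mathcal U'$. The vectors $b_j=\mathbb E'(U'\mid U'\in B_j,A=0)$ then form a basis, and we use the coordinates $y_j=b_j^\top y$. Jensen's inequality gives $e^{\operatorname{Re}y_j}\le K\,\mathbb E'(|e^{y^\top U'}|\mid A=0)$. Assumption 3(2) for the second law and (5) therefore imply
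$$e^{\operatorname{Re}y_j}\le K(1+|y|)^\nu e^{K|x|}\qquad\text{on }V. \tag{7}$$

Let $\chi\ge0$ be a nonzero smooth function supported in $(0,1)$. Put
$$f(\zeta)=\int e^{s\zeta}\chi(s)\,ds,\qquad F(y)=\prod_jf(y_j).$$
Integration by parts gives $|f(\zeta)|\le K_p(1+|\zeta|)^{-p}\max(1,e^{\operatorname{Re}\zeta})$ for every $p$. With (7), we obtain, for every $p$,
$$(1+|y|)^p\,|F(y)|\le K_p\,e^{K|x|}\qquad\text{on }V. \tag{8}$$
Also $F(y_0)>0$, because $y_0$ is real.

**Step 3: $\varphi$ is affine on $\mathbb C^d$.** Restrict $\varphi$ to a complex line $x_0+\zeta v$, and let $\Omega_v=\{\zeta:x_0+\zeta v\in\Omega\}$. For integers $p\ge0$, define $g_{j,p}=\varphi_j^p\,F(\varphi)$ on $\Omega_v$, and $g_{j,p}=0$ elsewhere. Write $g=g_{j,0}$.

By (8) and the blow-up of $\varphi$ at the boundary, each $g_{j,p}$ is continuous on $\mathbb C$. By (F3) it is entire, and by (8) it has exponential type. Since $g(0)\ne0$, the complement of $\Omega_v$ is discrete.

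Near a point of that complement, $\varphi_j=g_{j,1}/g$ is meromorphic. It has no pole there, because $\varphi_j^pg$ is bounded for every $p$. Thus $\varphi$ is bounded near the point, contradicting the blow-up. So $\Omega_v=\mathbb C$.

By (F4), each $\varphi_j=g_{j,1}/g$ has exponential type. Substituting this into (7) gives $\operatorname{Re}\varphi_j\le K(1+|\zeta|)$, and (F4) shows that $\varphi_j$ is affine in $\zeta$. As $v$ was arbitrary, $\Omega=\mathbb C^d$, and all Taylor terms of $\varphi$ at $x_0$ of degree at least two vanish.

**Step 4: the curves.** Injectivity now gives $V=V_0$. Since $(0,0)\in V$, we have $\varphi(x)=\Phi x$ for a matrix $\Phi$, and $\Lambda'(t)=\Phi\Lambda(t)$. A free curve spans $\mathbb R^d$, so $\Phi$ is real.

Taking $x$ purely imaginary in (5) shows that $(Z,A,\Phi^\top U')$ under the second law is distributed as $(Z,A,U)$ under the first. By (2), for every $t\le\tau$,
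$$\mathbb E'\big[S'_a(t\mid U')-S_a(t\mid\Phi^\top U')\ \big|\ Z,A=a\big]=0.$$
Completeness gives $S'_a(t\mid U')=S_a(t\mid\Phi^\top U')$ almost surely. Taking expectations gives $\mathbb P'(T(a)>t)=\mathbb P(T(a)>t)$. ∎

### B.4 Proof of Theorem 3

**Step 1: reduction to an analytic residual.** For $\beta\in\mathcal B$, we have $H_0^+\mathbf 1=\mathbf 1$, and the operator norm of $H_0^+$ is at most $J$. The function $R_0$ is continuous and nonconstant on the window, with $R_0(0)=\mathbf 1$. So there is $t_1\le\tau_0$ such that $R_0$ is nonconstant on $[0,t_1]$ and $H_0^+R_0\ge1/2$ there, for all $\beta\in\mathcal B$.

On $[0,t_1]$ the truncation in $D$ is inactive. Put
$$\Delta(\beta)=H_1^+R_1-(H_0^+R_0)^\vartheta,\qquad Q(\beta)=\int_0^{t_1}|\Delta(\beta)(t)|^2\,dt.$$
Since $\Delta$ is $H_1^+$ times the second block of $D$, we have $Q(\beta)^{1/2}\le J\|D(\beta,R)\|$.

Suppose (4) fails. By compactness, there are $l$ and $\beta_i\to\beta^*=(\vartheta^*,H_0^*,H_1^*)$ in $\mathcal B_l$ with
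$$\|D(\beta_i,R)\|<|\vartheta_i-\theta|/i.$$
Then $D(\beta^*,R)=0$. On $[0,t_1]$ we may therefore write
$$R_0=H_0^*e^{x(t)},\qquad R_1=H_1^*e^{\vartheta^*x(t)},$$
for a continuous nonconstant curve $x(t)\in\mathbb R^l$.

The matrices $H_a^*$ are row-stochastic and have full column rank. They define a law of $(Z,A,U')$ satisfying positivity and relevance. The proof of Theorem 1, which does not need monotonicity, gives $\vartheta^*=\theta$.

**Step 2: passage to an arc.** The function $Q$ is real-analytic in a Euclidean neighbourhood of $\beta^*$. The point $(\beta^*,0)$ lies in the closure of the semianalytic set
$$\{(\beta,\delta):\ Q(\beta)<\delta^2(\vartheta-\theta)^2\}.$$
By (F5), there is an analytic arc $(\beta(r),\delta(r))$ that starts at $(\beta^*,0)$ and lies in this set for small $r>0$.

Along the arc, $\vartheta(r)-\theta=br^p+O(r^{p+1})$ for some $b\ne0$ and integer $p\ge1$. Also $Q(\beta(r))^{1/2}=O(r^{p+1})$. Hence the coefficient of $r^p$ in $\Delta(\beta(r))(t)$ vanishes for every $t\le t_1$.

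**Step 3: a second analytic set.** Put $M(r)=H_0(r)^+H_0^*$ and $N(r)=H_1(r)^+H_1^*$. Both equal the identity at $r=0$. The $v$th component of $\Delta$ satisfies
$$e^{-\theta x_v}\Delta_v=\sum_uN_{vu}(r)\,e^{\theta(x_u-x_v)}-e^{(\vartheta(r)-\theta)x_v}\Big\{\sum_uM_{vu}(r)\,e^{x_u-x_v}\Big\}^{\vartheta(r)}.$$
The last power equals one at $r=0$, and its Taylor coefficients in $r$ are polynomials in the $e^{x_u-x_v}$. Moreover,
$$e^{(\vartheta(r)-\theta)x_v}=1+bx_vr^p+O(r^{p+1}).$$
Extracting the coefficient of $r^p$ shows that the curve $x(t)$ satisfies
$$b\,x_v=P_v\Big(\big(e^{x_u-x_v}\big)_{u\le l},\ \big(e^{\theta(x_u-x_v)}\big)_{u\le l}\Big),\qquad v=1,\dots,l, \tag{9}$$
for fixed polynomials $P_v$.

The equations (9) define a closed analytic subset of $\mathbb C^l$ with a non-isolated point. At any of its points, choose $v$ maximizing $\operatorname{Re}x_v$. All arguments of $P_v$ then have modulus at most one, so $|x_v|\le K$. Hence $\max_u\operatorname{Re}x_u\le K$ on the whole set. This contradicts Lemma 1 and proves (4).

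**Step 4: statistical consequences.** The process $\sqrt n(\hat R-R)$ converges weakly, jointly with the centred and scaled cell frequencies, to a tight Gaussian limit (Andersen et al., 1993). Also, $D(\beta,\cdot)$ is Lipschitz on $[0,1]$-valued curves, from the supremum norm to $L^2$, uniformly over $\mathcal B$. Therefore
$$\sup_{\beta\in\mathcal B}\|D(\beta,\hat R)-D(\beta,R)\|=O_p(n^{-1/2}).$$

Let $l_0\le k$ be the smallest $l$ for which $D(\cdot,R)$ has a zero in $\mathcal B_l$. For $l<l_0$, the criterion stays bounded away from zero. For $l>l_0$, the additional penalty exceeds the sampling error. So $l_0$ is selected with probability tending to one, and
$$\|D(\hat\beta,\hat R)\|+\|D(\hat\beta,R)\|=O_p(n^{-1/2}). \tag{10}$$
Inequality (4) gives the rate for $\hat\theta$.

Whenever the band around $\hat R$ contains $R$, we have $\theta\in\mathcal C_n$. This proves the coverage claim. Finally, every $\vartheta\in\mathcal C_n$ satisfies
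$$|\vartheta-\theta|\le K\sup_{t\le\tau_0}|R-\tilde R|\le K\Big(\sup_{t\le\tau_0}|\hat R-R|+\hat c/\sqrt n\Big),$$
which bounds the diameter. ∎

### B.5 Proof of Theorem 4

Freeness has the following consequence. Suppose a positively homogeneous function is analytic near $S(t_0)$ and vanishes along the curve $S(t)$ for $t$ near $t_0$. Then it vanishes on a neighbourhood of $S(t_0)$. To see this, divide the argument by its first coordinate and take logarithms. In particular, the functions $S_u$ are linearly independent on the window, and so are the functions $S_u^\theta$.

**The case $\theta\ne1$: uniqueness.** Suppose $D(\beta,R)=0$ with $\beta\in\mathcal B_l$ and $l\le k$. By (4), $\vartheta=\theta$. Then
$$s=H_0^+G_0S,\qquad s^\theta=H_1^+G_1S^\theta.$$
Each component of $s$ therefore gives an identity $(\mu^\top S)^\theta=\kappa^\top S^\theta$, with $\mu^\top\mathbf 1=1$.

This identity is homogeneous, so it holds on an open subset of $\mathbb R^k$. A mixed partial derivative gives $\theta(\theta-1)\mu_u\mu_v=0$ for $u\ne v$. Thus each component of $s$ is one of the $S_u$.

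Since $S=G_0^+H_0s$, linear independence forces $l=k$, and $s$ is a permutation of $S$. It then also forces $H_a=G_a$, up to the same permutation. Hence $l_0=k$, and $\hat\beta$ is consistent up to relabelling, which does not affect (3).

**The case $\theta\ne1$: nonsingularity.** The true $\beta$ is interior to $\mathcal B_k$, relative to the constraint that rows sum to one. Near the truth, the truncation is inactive and $D$ is continuously differentiable in $(\beta,R)$.

Suppose its derivative in $\beta$ vanishes in a direction $(\dot\vartheta,\dot H_0,\dot H_1)$. By (4), $\dot\vartheta=0$. Let $\dot M$ be the corresponding derivative of $H_0^+G_0$, which satisfies $\dot M\mathbf 1=0$. Then
$$\dot H_0S+G_0\dot MS=0,\qquad \dot H_1S^\theta+\theta\,G_1\operatorname{diag}(S^{\theta-1})\dot MS=0.$$

By the second equation, each $S_v^{\theta-1}(\dot MS)_v$ is a linear combination of the $S_u^\theta$. This identity is again homogeneous, so it holds on an open set. The monomials $S_v^{\theta-1}S_u$ with $u\ne v$ are distinct from each other and from all the $S_u^\theta$. Hence $\dot M$ is diagonal, and $\dot M\mathbf 1=0$ gives $\dot M=0$. Linear independence then gives $\dot H_0=\dot H_1=0$.

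So the derivative $D_\beta$ is injective. The usual least-squares expansion yields
$$\hat\beta-\beta=-(D_\beta^*D_\beta)^{-1}D_\beta^*D_R(\hat R-R)+o_p(n^{-1/2}),$$
where $D_R$ is the derivative in $R$ and $*$ denotes the adjoint.

For all $t\le\tau$, we have $R_a(t)=G_aS_a(t)$, where $S_a(t)=(S_a(t\mid u))_u$. Hence (3), evaluated at the true values, equals $\mathbb P(T(a)>t)$. It is a smooth function of $(\hat\beta,\hat p_0,\hat p_1,\hat R)$, so the delta method gives the Gaussian limit.

**The case $\theta=1$.** Write $\approx$ for equality up to $O_p(n^{-1/2})$. Let $\hat s=\max(\hat H_0^+\hat R_0,J^{-1})$ and $\hat M_a=\hat H_a^+G_a$.

By (10) and $\hat\theta\approx1$, we have $\hat H_a\hat s\approx G_aS$ in $L^2[0,\tau_0]$ for both arms. Hence $\hat s\approx\hat M_aS$ for both arms. Linear independence of the $S_u$ gives $\hat M_0\approx\hat M_1$ and $\hat H_a\hat M_a\approx G_a$. Therefore, uniformly in $t\le\tau$,
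$$\hat\pi^\top\hat H_a^+\hat R_a(t)\ \approx\ \sum_{b=0}^1p_b^\top\hat H_b\hat M_aS_a(t)\ \approx\ \sum_{b=0}^1p_b^\top G_bS_a(t)=\mathbb P(T(a)>t).$$
This completes the proof. ∎
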